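\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AC}{\mathrm{AC}}
\newcommand{\nim}{\operatorname{nim}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}

\title{The Parity Bottleneck from a Single Opening:\\
A Circuit Characterisation of Weak Mastery in NIM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From which starting positions can a shallow network win NIM when it sees only the current board? Riis showed that fixed-scale quantised networks, which lie in $\AC^0$, cannot find a winning move in every winnable position. A player starting from a known opening may be able to avoid the hard positions, and we determine exactly when it can. Let $\kappa$ be the least integer such that the heaps split into groups of size at most $\kappa$, at most one of which has nonzero nim-sum. A single-frame $\AC^0$ agent can win the opening against every opponent if and only if $\kappa$ is polylogarithmic in the input length $n$. The criterion is unchanged by gates that count modulo an odd prime. For every opening, the least depth of a winning agent of size $S\ge n^3$ is $\Theta(1+\log\kappa/\log\log S)$.

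For an explicit opening with $N$ heaps, and for almost all openings with $N$ heaps of $N$ bits, one efficient opponent defeats every single-frame $\AC^0$ agent with probability $1-2^{-\Omega(N)}$. To win these openings, $n/\operatorname{polylog}n$ bits of memory between moves are necessary and sufficient. The lower bounds come from a strategy that turns the agent's own free choices into forced moves.
\end{abstract}

\section{Introduction}
\label{sec:intro}

NIM has been solved since \citet{bouton}: a player wins by always leaving heaps whose bitwise XOR, the \emph{nim-sum}, is zero. Self-play learners nevertheless perform poorly as the board grows \citep{zhouriis}. \citet{riis} gave a representational account of this difficulty. His fixed-scale quantised networks can be simulated in $\AC^0$. On the positions $(2,b_1,\dots,b_m)$ with $b_i\in\bits$, the only winning move writes down the parity of the $b_i$. Hence no such network, given only the current board, plays correctly everywhere \citep[Theorem~5.2]{riis}. In his terminology, \emph{strong mastery} is impossible.

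Winning games requires less. Play begins from an opening, and an agent needs to be correct only on positions that arise under its own strategy. This is \emph{weak mastery}, and the parity argument does not exclude it. The opening $(2,1,\dots,1)$, from which all the positions above can arise, is won by a simple pairing strategy. A lower bound for weak mastery must defeat an agent that makes half of the moves and may use them both to steer the game and to leave information for itself on the board.

We prove such a lower bound, and show that it applies to every opening that a generalised pairing strategy cannot handle. Each reply by the agent links the heap it reduces to the heap that the opponent has just reduced. A linked set of heaps that is played out in isolation must have started with nim-sum zero. If the opening has no partition into small sets of this kind, some linked set therefore becomes large. The opponent records the links in low-order bits, where each record admits only one correct reply. It then uses these forced replies to write a position of its choice onto the linked heaps.

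\subsection{Contributions}

The results are governed by the \emph{width} $\kappa(P)$ of the opening $P$ (Definition~\ref{def:width}).

\begin{itemize}[leftmargin=*]
\item \textbf{The parity barrier holds for weak mastery.}
Any single-frame agent that wins from $P$, in any model of computation, has parity on $\lfloor\sqrt{\kappa(P)/2}\rfloor-1$ bits as a subfunction (Theorem~\ref{thm:barrier}).

\item \textbf{A characterisation of the openings that shallow agents can win.}
Weak mastery is possible for fixed-scale quantised networks, for $\AC^0$, and for $\AC^0[p]$ with $p$ an odd prime, exactly when the width is polylogarithmic. For each opening we determine the required depth up to a factor $2+o(1)$ and an additive constant (Theorem~\ref{thm:main}).

\item \textbf{Exponentially small winning probability.}
From a hard opening, a polynomial-time opponent that knows nothing about the agent beats every small, shallow, single-frame agent with overwhelming probability. This includes randomised agents (Theorem~\ref{thm:prob}).

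\item \textbf{The second frame is nearly incompressible.}
Riis's two-frame agent remembers $n$ bits. On an explicit opening, and on almost all square boards, an $\AC^0$ agent can save any polylogarithmic factor of this memory and no more (Theorem~\ref{thm:memory} and Corollary~\ref{cor:square}).
\end{itemize}

\subsection{Scope and limitations}

\begin{itemize}[leftmargin=*]
\item \textbf{Representation.}
Circuits are nonuniform and may depend on the opening. We make no claim about training and report no experiments.

\item \textbf{Large heaps.}
Heaps are written in binary, and our hard openings use more than polylogarithmically many bits per heap. This is unavoidable (Corollary~\ref{cor:shape}).

\item \textbf{A quadratic gap.}
For an arbitrary opening, the lower bound uses parity on about $\sqrt\kappa$ bits and the upper bound uses parity on $\kappa$ bits. The gap does not affect the characterisation. We close it, up to constants, for the openings of Corollary~\ref{cor:square}, but not in general.
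\end{itemize}

\subsection{Paper organisation}
Section~\ref{sec:framework} fixes the model and states the external results we use, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:nim} introduces width. The main results are in Section~\ref{sec:main}, followed by open questions in Section~\ref{sec:discussion}. The appendices give a circuit construction and two Fourier calculations.

\section{Theoretical framework and agent models}
\label{sec:framework}

\subsection{Circuits and agents}

A board has $N$ heaps of $B$ bits each, so the input length is $n=NB$. Empty heaps keep their places. A move is output as a binary heap index and a $B$-bit new value. Circuits have AND and OR gates of unbounded fan-in over input literals and constants. Size counts gates, and depth counts layers of gates. Negating a circuit changes neither measure. The class $\AC^0[p]$ also permits NOT and $\mathrm{MOD}_p$ gates. Logarithms are to base two.

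\begin{definition}[Agents]
An agent with \emph{$s$ bits of memory} holds a word $w\in\bits^s$ while its opponent moves. It obtains its reply by applying a circuit to $w$ and the resulting board. The size and depth of the agent are those of this circuit. The agent is \emph{single-frame} if $s=0$.
\end{definition}

The initial word may depend on the opening. In lower bounds, $w$ may be any function of the play preceding the opponent's move. In upper bounds, the circuit must also output the next word. A two-frame agent is the case in which $w$ is the preceding board.

Fixed-scale quantised networks of polynomial size and constant depth compute exactly the functions in $\AC^0$ \citep[Theorem~2.4 and Appendix~C]{riis}. We can therefore work with circuits throughout.

\subsection{External results}

For $f:\bits^m\to\mathbb R$ and $T\subseteq[m]$, write $\hat f(T)=\E_x[f(x)(-1)^{\sum_{i\in T}x_i}]$, with $x$ uniform.

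\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \citep{hastad} There is an absolute constant $C_0\ge1$ such that, if parity on $m$ bits has a circuit of depth $d\ge2$ and size at most $S$, where $S\ge2$, then $m\le(C_0\log S)^{d-1}$.

\item \citep{razborov,smolensky} For a fixed odd prime $p$ and fixed $d$, depth-$d$ circuits with $\mathrm{MOD}_p$ gates need size $2^{\Omega(m^{1/(2d)})}$ to compute parity on $m$ bits.

\item \citep{tal} For each $d\ge2$ there is a constant $C_d$ with the following property. If $f:\bits^m\to\bits$ has a depth-$d$ circuit, and $M\ge2$ bounds both its size and $m$, then for all $r>0$,
\[
\sum_{|T|\ge r}\hat f(T)^2\le 2\cdot2^{-r/(C_d\log^{d-1}M)}.
\]

\item \citep[Standard; see][]{hastad} For integers $\ell,D\ge2$ and $1\le m\le\ell^{D-1}$, parity on $m$ bits and its negation have depth-$D$ circuits of size $O(m2^\ell)$ with an AND output gate. The constant is absolute. One evaluates a tree of XORs of fan-in at most $\ell$ by alternating CNFs and DNFs, and merges adjacent layers of the same type.
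\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Shallow agents for NIM.}
\citet{zhouriis} distinguish champions, who win from the start, from experts, who play well everywhere. \citet{riis} formalises weak and strong mastery, proves the barrier for strong mastery, and gives the two-frame strategy. His Appendix~D treats openings made of equal pairs, and our Proposition~\ref{prop:partition} extends that example to larger groups. The final step of our reduction uses his parity positions. The character expansion in our Appendix~\ref{app:prob} also appears in the proof of his Theorem~5.12. Our contribution is to force such positions against an agent that is trying to avoid them. We know of no earlier lower bound for weak mastery from a single opening.

\paragraph{Complexity of positions and decompositions.}
Work on the complexity of NIM and other poset games usually takes an arbitrary position as input; see the survey of \citet{fenner}. A partition into minimal sets of nim-sum zero is a circuit decomposition of a binary matroid. \citet{frederickson} study the number of parts in such decompositions, whereas the size of the largest part is what matters here.

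\paragraph{Prediction by shallow circuits.}
\citet{viola} proved that $\AC^0$ circuits can predict only a few bits of a high-entropy source from the remaining bits. The last step of our memory bound is essentially the zero-error case of that theorem, which for CNFs goes back to the bound of \citet{ppz} on isolated solutions. We derive the form we need from (F3).

\section{NIM and balanced partitions}
\label{sec:nim}

\subsection{Rounds}

A position is a vector $P=(x_1,\dots,x_N)$ of nonnegative integers. A move decreases one coordinate, and a player who cannot move loses. Write $\nim(P)=x_1\oplus\dots\oplus x_N$. A set of heaps is \emph{balanced} if their XOR is zero, and $P$ is balanced if $\nim(P)=0$. By Bouton's theorem, the player to move loses under optimal play exactly when the position is balanced.

\emph{Column $t$} of a position is the set of heaps whose binary digit of value $2^t$ equals~$1$.

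\begin{lemma}[Correct replies]
\label{lem:round}
Let $Q$ be balanced, let $\delta>0$ have highest bit $t$, and let $u$ lie in column $t$ of $Q$. Then $x_u\to x_u\oplus\delta$ is a legal move. The legal replies that restore balance are exactly the moves $x_v\to x_v\oplus\delta$ with $v\ne u$ in column $t$ of $Q$.
\end{lemma}

\begin{proof}
We have $x\oplus\delta<x$ if and only if $x$ has bit $t$. After the move the nim-sum is $\delta$, so a reply must XOR $\delta$ into one heap. Heap $u$ no longer has bit $t$.
\end{proof}

We call such a move and reply a \emph{round with difference $\delta$ at $u$}. It flips the bits of $\delta$ in both $u$ and $v$. If column $t$ has exactly two elements, the reply is \emph{forced}.

\subsection{Width}

\begin{definition}[Width]
\label{def:width}
A partition of the heaps of $P$ is \emph{admissible} if at most one part is unbalanced. The \emph{width} $\kappa(P)$ is the minimum, over admissible partitions, of the number of heaps in the largest part.
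\end{definition}

If $P$ is balanced, then so is every part of an admissible partition. Let $P^{(b)}=(\lfloor x_i/2^b\rfloor)_{i\le N}$ be the position with its $b$ lowest columns deleted.

\begin{lemma}[Deleting columns]
\label{lem:width}
Let $b\ge0$.
\begin{enumerate}[label=(\alph*)]
\item $\kappa(P)\le(b+1)\,\kappa(P^{(b)})$. In particular, $\kappa(P)\le\min\{N,B+1\}$.
\item If $Q$ is balanced and differs from $P$ in at most one heap, then $\kappa(Q^{(b)})\ge\kappa(P^{(b)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an optimal partition for $P^{(b)}$, with all parts balanced except possibly $Z_0$. In $P$, each of the other parts has nim-sum below $2^b$, which we regard as a vector in $\mathbb F_2^b$. While more than $b$ of them remain, linear dependence gives a nonempty family of at most $b+1$ whose union is balanced in $P$. Remove that family and make its union a new part. Finally, merge the at most $b$ remaining parts with $Z_0$. This partition is admissible for $P$. Taking $b=B$ gives $\kappa(P)\le B+1$, and $\kappa(P)\le N$ is immediate.

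(b) Every part of an admissible partition for $Q^{(b)}$ is balanced. Changing one heap affects only one part.
\end{proof}

\begin{definition}[Robust opening]
For an integer $k\ge2$, a position $P$ is \emph{$k$-robust} if $\kappa(P^{(2k-1)})\ge k$.
\end{definition}

Robustness implies $N\ge k$ and $B\ge2k$. Our explicit example is the \emph{chain}
\[
\Gamma_N=(1,\,3,\,6,\,12,\,\dots,\,3\cdot2^{N-3},\,2^{N-2}),
\]
which has $N$ heaps of $B=N-1$ bits. Its column $t$ is $\{t+1,t+2\}$, so it is balanced.

\begin{lemma}[Sources of robust openings]
\label{lem:robust}
The following hold whenever the stated $k$ is at least $2$.
\begin{enumerate}[label=(\alph*)]
\item Every $P$ is $k$-robust for $k=\lfloor\sqrt{\kappa(P)/2}\rfloor$.
\item $\Gamma_N$ is $k$-robust for $k=\lfloor N/3\rfloor$.
\item Let $P$ be uniform among all boards, or among all balanced boards. It is $k$-robust for $k=\min\{N,\lfloor B/(2\log(4N))\rfloor\}$ with probability at least $1-2^{-B/2}$. If $B=N$, it is $k$-robust for $k=\lfloor N/10\rfloor$ with probability at least $1-2^{-N/4}$.
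\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:width}(a) gives $\kappa(P^{(2k-1)})\ge\kappa(P)/(2k)\ge k$.

(b) A balanced set in $\Gamma_N^{(2k-1)}$ contains all or none of the heaps $2k,\dots,N$. There are $N-2k+1\ge k$ of them.

(c) Since $k\le N$, an admissible partition with all parts smaller than $k$ has at least two parts. It therefore has a nonempty balanced part of size below $k$. Under either distribution, each nonempty proper set of heaps has a uniform nim-sum. The failure probability is thus at most
\[
2^{2k-1-B}\sum_{j=1}^{k-1}\binom Nj.
\]
In the first case this is at most $(4N)^k2^{-B}\le2^{-B/2}$. In the second, the entropy bound shows that the sum is at most $2^{0.47N}$, while the prefactor is at most $2^{-0.8N}$.
\end{proof}

\section{Main results: hard and easy openings}
\label{sec:main}

\subsection{Mastery from an opening}

The agent always takes the side that can win. It moves first if the opening is unbalanced and second otherwise.

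\begin{definition}[{Weak mastery; \citealp[Definition~5.1]{riis}}]
An agent \emph{weakly masters} $P$ if it wins from $P$ against every opponent. It weakly masters a set of openings if it weakly masters each of them. A missing or illegal move loses.
\end{definition}

A \emph{mistake} is an agent move that is missing, is illegal, or leaves an unbalanced position. After a mistake, all our opponents switch to Bouton's strategy and win. An agent that weakly masters $P$ therefore makes no mistakes in play from $P$.

\subsection{Single-frame impossibility from one opening}

For a set $U$ of $k$ heaps, let $\mathcal Z(U)$ be the set of balanced positions in which the heaps in $U$ are below $2^k$ and all others are empty. The next theorem places no computational restriction on the agent.

\begin{theorem}[Forcing an arbitrary sub-board]
\label{thm:force}
Let $P$ be $k$-robust. The opponent has a deterministic polynomial-time strategy that, unless the agent makes a mistake, reaches within $n$ rounds a balanced position $H$ and identifies a set $U$ of $k$ heaps with the following property. For every $Y\in\mathcal Z(U)$, the opponent can lead play from $H$ to $Y$ in exactly $k-1$ rounds, all with forced replies.
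\end{theorem}

\begin{proof}
Assume that the agent makes no mistake. If it moves first, it leaves a balanced position, which is $k$-robust by Lemma~\ref{lem:width}(b). We may thus assume that $P$ is balanced and the opponent is to move.

Call columns $k,\dots,2k-2$ the \emph{record columns}, and call columns $t\ge2k-1$ \emph{high}. The \emph{high part} of a heap $x$ is $\lfloor x/2^{2k-1}\rfloor$. A round with difference $2^t$ removes two elements from column $t$ and changes nothing else. The opponent can therefore empty any column without disturbing the others.

\emph{Stage 1: making room.}
Empty columns $0,\dots,2k-2$. The high parts still form $P^{(2k-1)}$.

\emph{Stage 2: growing a tree.}
The opponent maintains some \emph{finished} sets of heaps and an \emph{active} set $U$, all pairwise disjoint. Initially there are no finished sets and $U$ is a single heap. The following invariants hold between steps.
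\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item Each finished set has fewer than $k$ heaps and is balanced in $P^{(2k-1)}$. Its heaps now have high part zero.
\item The XOR of the high parts over $U$ is the same as in $P$. Each heap that is neither active nor finished has its original high part.
\item The first $|U|-1$ record columns have two elements each, and are the edges of a spanning tree on $U$. All other columns below $2k-1$ are empty.
\end{enumerate}
While $|U|<k$, the opponent performs one of two steps.

\emph{Probe.} Suppose that some $u\in U$ lies in a high column $t$. Let $c=k+|U|-1$. Then $c\le2k-2$, so $c$ is the first unused record column. Play a round with difference $2^t+2^c$ at $u$. The agent replies in a heap $v$ of column $t$, and $v$ is not finished, by (I1). Column $c$ is now $\{u,v\}$. If $v\notin U$, add $v$ to $U$; column $c$ attaches it to the tree. If $v\in U$, empty column $c$ in one more round. In both cases bit $t$ has been flipped in two heaps of the resulting set $U$, and no other high bit has changed. The invariants are preserved.

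\emph{Finish.} Otherwise every heap of $U$ has high part zero. By (I2), $U$ is balanced in $P^{(2k-1)}$. Empty the record columns and declare $U$ finished. Some heap remains unfinished, since otherwise (I1) would give $\kappa(P^{(2k-1)})<k$. Let the new active set consist of one such heap. The invariants are again preserved.

Each probe removes two high bits, and each finishing step increases the number of finished heaps. The process therefore stops, and it can stop only with $|U|=k$.

\emph{Stage 3: clearing the rest.}
Empty all high columns and call the result $H$. Its $k-1$ record columns are the edges of a spanning tree on $U$, and its other columns are empty. Every round so far has either removed two of the original $1$-bits of $P$ or erased a record made by a probe. There are at most $n/2$ rounds of each kind.

\emph{Stage 4: writing $Y$.}
Root the tree. For an edge $e$, let $y_e<2^k$ be the XOR of $Y_i$ over the vertices $i$ of the subtree below $e$. Then
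\[
\bigoplus_{e\ni i}y_e=Y_i\qquad(i\in U).
\]
For a vertex other than the root this follows by cancellation. For the root it follows because $Y$ is balanced. For each edge $e$ in turn, stored in column $c$ say, play a round with difference $2^c+y_e$ at one endpoint. The highest bit of this difference is $c$, so the reply is forced at the other endpoint. The round empties column $c$, leaves the other records intact, and XORs $y_e$ into both endpoints. After $k-1$ rounds the position is $Y$.
\end{proof}

\begin{example}
For $k=3$, the position $H=(8,24,16)$ stores a path in columns $3$ and $4$. To write $Y=(3,5,6)$, the opponent plays $8\to3$, which forces $24\to19$. It then plays $19\to5$, which forces $16\to6$.
\end{example}

\begin{theorem}[Parity barrier for weak mastery]
\label{thm:barrier}
Let $P$ be $k$-robust, and let $F$ be any map from boards to moves that weakly masters $P$. One can fix all but $k-1$ input bits of $F$ so that one output bit is the parity of the remaining inputs. In particular, this holds with $k=\lfloor\sqrt{\kappa(P)/2}\rfloor$ whenever $\kappa(P)\ge8$.
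\end{theorem}

\begin{proof}
Playing the strategy of Theorem~\ref{thm:force} against $F$ determines $H$ and $U$. Put $m=k-1$, and display only the heaps of $U$. For $z_1,\dots,z_m\in\{0,\dots,2^m-1\}$, the position
\[
\bigl(2^m,\ 2^m+(z_2\oplus\dots\oplus z_m),\ z_2,\ \dots,\ z_m\bigr)
\]
lies in $\mathcal Z(U)$. The opponent can write it and then reduce the second heap to $z_1$. The agent now faces
\begin{equation}
\label{eq:test}
R(z)=(2^m,z_1,\dots,z_m).
\end{equation}
Only the first heap has bit $m$, so the unique correct move reduces it to $z_1\oplus\dots\oplus z_m$. Hence $F$ outputs this value on every $R(z)$. Restrict each $z_i$ to $\bits$ and take the lowest bit of the value. The last assertion follows from Lemma~\ref{lem:robust}(a).
\end{proof}

If the opponent chooses $z$ at random, a shallow agent almost always loses.

\begin{theorem}[Winning probability]
\label{thm:prob}
For every $k$-robust opening there is a randomised polynomial-time opponent with the following property. For each $d\ge2$ there are $c>0$ and $k_0$, depending only on $d$, such that if $k\ge k_0$, every single-frame agent of depth $d$ and size at most $2^{ck^{1/d}}$ wins with probability at most $3\cdot2^{-k/6}$. This remains true if the agent's circuit also receives random bits at each move.
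\end{theorem}

\begin{proof}
See Appendix~\ref{app:prob}.
\end{proof}

\subsection{A bypass without history: restoration within groups}

When the width is small, the agent knows that each group was balanced before the opponent moved. This knowledge can replace the preceding frame.

\begin{proposition}[Partition strategy]
\label{prop:partition}
Let $d\ge3$ and $\ell\ge2$ be integers.
\begin{enumerate}[label=(\alph*)]
\item An opening of width at most $\ell^{d-2}$ is weakly mastered by a single-frame agent of depth $d$ and size $O(n^22^\ell)$, with an absolute constant.
\item A set of $q$ such openings, on boards of the same shape, is weakly mastered by one single-frame agent of depth $d+O(1)$ and size $(qn)^{O(1)}2^\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix an optimal admissible partition. Suppose that exactly one part is unbalanced, with nim-sum $\delta$. The agent XORs $\delta$ into the first heap of that part having the highest bit of $\delta$. Such a heap exists, the move is legal, and it balances every part. Any move by the opponent then unbalances exactly one part. The supposition also holds at the agent's first turn, whichever side it takes. The agent therefore always has a move, and so it wins. Appendix~\ref{app:circuit} gives the circuit.

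(b) List an optimal partition for each opening. The agent takes the first listed partition that has exactly one unbalanced part, and applies (a) to it. All parts of that partition are then balanced, so it qualifies again after the opponent's move. At the first turn, the partition belonging to the actual opening qualifies. Thus some partition always qualifies. Given the nim-sum bits of all parts, the tests and the selection need constant depth and polynomial size.
\end{proof}

\subsection{The characterisation}

Let $D(P,S)$ be the least $d\ge2$ such that some single-frame agent of depth at most $d$ and size at most $S$ weakly masters $P$.

\begin{theorem}[Characterisation of weak mastery]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently large $n$, every opening $P$ and every $S\ge n^3$,
\[
1+\frac{\log(\kappa(P)/18)}{2\log(C_0\log S)}
\ \le\ D(P,S)\ \le\
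3+\frac{\log\kappa(P)}{\log\lfloor\frac14\log S\rfloor}.
\]
In particular, $D(P,S)=\Theta(1+\log\kappa(P)/\log\log S)$, with absolute constants.

\item Fix an odd prime $p$. Consider a sequence of board shapes with $n\to\infty$ and, for each shape, a nonempty set $\mathcal P$ of $n^{O(1)}$ openings. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Single-frame fixed-scale quantised networks of polynomial size and constant depth weakly master $\mathcal P$.
\item Single-frame $\AC^0$ agents weakly master $\mathcal P$.
\item Single-frame $\AC^0[p]$ agents weakly master $\mathcal P$.
\item $\max_{P\in\mathcal P}\kappa(P)\le(\log n)^{O(1)}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $D=D(P,S)$ and $k=\lfloor\sqrt{\kappa(P)/2}\rfloor$. Theorem~\ref{thm:barrier} and (F1) give $k-1\le(C_0\log S)^{D-1}$, an inequality that is trivial if $k<2$. Hence
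\[
\kappa(P)<2(k+1)^2\le18\,(C_0\log S)^{2(D-1)},
\]
which is the lower bound. For the upper bound, apply Proposition~\ref{prop:partition}(a) with $\ell=\lfloor\frac14\log S\rfloor$ and $d=3+\lfloor\log\kappa(P)/\log\ell\rfloor$. The size is $O(S^{2/3}S^{1/4})$, which is at most $S$ for large $n$.

(ii) Statements (a) and (b) are equivalent by Section~\ref{sec:framework}, and (b) implies (c). Under (c), Theorem~\ref{thm:barrier} gives, for each $P\in\mathcal P$ of width at least $8$, a circuit with $\mathrm{MOD}_p$ gates, of fixed depth and size $n^{O(1)}$, for parity on $\lfloor\sqrt{\kappa(P)/2}\rfloor-1$ bits. Then (F2) yields (d). Finally, (d) implies (b) by Proposition~\ref{prop:partition}(b) with $\ell=\lceil\log n\rceil$ and constant $d$.
\end{proof}

Some bound on $|\mathcal P|$ is needed in (ii). Riis's $2^m$ positions $(2,b_1,\dots,b_m)$ each have width at most $2$, yet no $\AC^0$ agent wins them all.

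\begin{corollary}[Board shapes]
\label{cor:shape}
If $\min\{N,B\}\le(\log n)^{O(1)}$, every opening is weakly mastered by a single-frame $\AC^0$ agent. If $\min\{N,B\}=(\log n)^{\omega(1)}$, then for any fixed depth and polynomial size bound, and large $n$, at most a $2^{-B/2}$ fraction of openings admit such an agent.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{lem:width}(a) and Theorem~\ref{thm:main}. For the second, the value of $k$ in Lemma~\ref{lem:robust}(c) is $(\log n)^{\omega(1)}$. Apply Theorem~\ref{thm:barrier} and (F1).
\end{proof}

\subsection{How much history is needed}

An $\AC^0$ agent that remembers the preceding board wins from every balanced opening \citep[Theorem~5.12(iii)]{riis}. We show that a much shorter summary of the past cannot take its place, however the summary is computed.

\begin{theorem}[Memory]
\label{thm:memory}
\leavevmode
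\begin{enumerate}[label=(\roman*)]
\item For each $d\ge2$ there is $c_d>0$ such that any agent of depth $d$, size $S$ and $s$ bits of memory that weakly masters a $k$-robust opening satisfies
\[
s\ \ge\ \frac{c_d\,k^2}{\log^{d+1}(S+n)}-k-4.
\]
\item For each fixed $a\ge0$, every opening is weakly mastered by an $\AC^0$ agent with at most $n/\log^an+B$ bits of memory.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:memory}.

For (ii), divide the heaps into $\lceil N/\ell\rceil$ blocks of at most $\ell=\lceil\log^an\rceil$ heaps. The agent stores the nim-sum of each block in the last balanced position. If the opening is unbalanced, the initial word holds the block nim-sums of a balanced successor. At each of the agent's turns, the board thus differs in one heap from the balanced position that its memory summarises.

The current block nim-sums are computable in $\AC^0$ by (F4). XOR each with its stored value. Exactly one result is nonzero, and it equals the nim-sum $\delta$ of the board, so the bitwise OR of the results is $\delta$. The agent XORs $\delta$ into the first heap having the highest bit of $\delta$, and outputs the new block nim-sums. Each of these steps is in $\AC^0$.
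\end{proof}

\subsection{Consequences for explicit and typical openings}

\begin{corollary}
\label{cor:square}
The following hold for the chains $\Gamma_N$. They also hold for all but a $2^{-N/4}$ fraction of the boards with $B=N$, and of the balanced boards with $B=N$. Fix $d\ge3$ and let $N\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The least size of a depth-$d$ single-frame agent achieving weak mastery lies between $2^{\Omega(N^{1/(d-1)})}$ and $2^{O(N^{1/(d-2)})}$.
\item For some $c>0$, one polynomial-time opponent beats every depth-$d$ single-frame agent of size at most $2^{cN^{1/d}}$ with probability $1-2^{-\Omega(N)}$.
\item $\AC^0$ agents with $s$ bits of memory can achieve weak mastery if and only if $s\ge n/(\log n)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:robust}, these openings are $k$-robust with $k=\Theta(N)=\Theta(\sqrt n)$. Part (i) follows from Theorem~\ref{thm:barrier}, (F1) and Proposition~\ref{prop:partition}(a), using $\kappa\le N$. Part (ii) is Theorem~\ref{thm:prob}. Part (iii) follows from Theorem~\ref{thm:memory}, because the additive terms $k+4$ and $B$ are $O(\sqrt n)$.
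\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Benchmarks.}
The openings $(1,3,\dots,2N-1)$ used by \citet{zhouriis} have $B=O(\log N)$. By Corollary~\ref{cor:shape}, single-frame networks of polynomial size and constant depth can win them. Within this model, an asymptotic failure to win those openings cannot be blamed on representation. The chain behaves differently: from that one opening, two frames suffice and one frame provably does not.

\paragraph{Memory and time.}
Theorem~\ref{thm:memory} allows one constant-depth evaluation per move. Riis's recurrent agent needs only $O(B+\log N)$ bits, but performs $\Theta(N)$ sequential updates per move. On the openings of Corollary~\ref{cor:square}, no constant number of $\AC^0$ updates could work with so little memory.

\paragraph{Open questions.}
Can $\sqrt{\kappa}$ in Theorem~\ref{thm:barrier} be replaced by $\kappa^{1-o(1)}$ for every opening? The loss occurs in Stage~1 of Theorem~\ref{thm:force}, where the opponent discards low columns to make room for its records. A positive answer would remove the factor two in Theorem~\ref{thm:main}(i). It would also be interesting to close the gap of one layer in Corollary~\ref{cor:square}(i).

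\section{Conclusion}

A shallow single-frame agent can win a NIM opening exactly when the heaps split into polylogarithmically small groups, at most one of them unbalanced. In every other case, the opponent can use the agent's own replies to force a large parity computation. The parity barrier therefore limits an agent's ability to win games from a known start, and on typical square boards a constant-depth agent needs a nearly linear amount of memory to overcome it.

\appendix

\section{The circuit for Proposition~\ref{prop:partition}}
\label{app:circuit}

Let $Z(i)$ be the part containing heap $i$, and let $x_{i,j}$ be bit $j$ of that heap. Define
\[
\sigma_{i,j}=\bigoplus_{v\in Z(i)}x_{v,j},
\qquad
\tau_{i,j}=\bigoplus_{v\in Z(i)\setminus\{i\}}x_{v,j}.
\]
Each is a parity of at most $\min\{N,\ell^{d-2}\}$ bits. By (F4), these functions and their negations have circuits of depth $d-1$ with AND output gates and total size $O(nN2^\ell)$. Put
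\[
E_{i,t}=\sigma_{i,t}\ \wedge\bigwedge_{j>t}\neg\sigma_{i,j}\ \wedge\ x_{i,t}\ \wedge\bigwedge_{v\in Z(i),\ v<i}\neg x_{v,t}.
\]
When exactly one part is unbalanced, exactly one $E_{i,t}$ is true. Its $t$ is the highest bit of that part's nim-sum, and its $i$ is the heap chosen by the strategy. Bit $a$ of the output index is the OR of those $E_{i,t}$ for which the binary code of $i$ has bit $a$. Bit $j$ of the new value is
\[
\bigvee_{i,t}\,(E_{i,t}\wedge\tau_{i,j}).
\]
Each conjunction merges with the AND output gates beneath it, so the total depth is $d$. We have added $O(nB)$ gates, and the total size is $O(n^22^\ell)$. \qed

\section{Proof of Theorem~\ref{thm:prob}}
\label{app:prob}

The opponent plays to $H$ as in Theorem~\ref{thm:force}. With $m=k-1$, it chooses $z_1,\dots,z_m\in\mathbb F_2^m$ uniformly and independently, and presents the position $R(z)$ of \eqref{eq:test}. It punishes any mistake. If the agent answers $R(z)$ correctly, the opponent continues with arbitrary legal moves.

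Fix all of the agent's random bits in advance. If it makes a mistake before $H$ is reached, it loses. Otherwise $H$, $U$ and the move number at which $R(z)$ is presented do not depend on $z$. The agent can then win only if
\[
g(z)=\sigma(z):=z_1\oplus\dots\oplus z_m,
\]
where $g(z)$ consists of the $m$ lowest bits of the value that one fixed circuit outputs on $R(z)$. This circuit has depth $d$ and size $S\le2^{ck^{1/d}}$.

For $a\in\mathbb F_2^m$, the indicator $f_a(z)=\mathbf 1\{g(z)=a\}$ is a function of $m^2$ bits, with a circuit of depth $d+1$ and size at most $2S+1$. Let $M=2^{2ck^{1/d}}$ and $L=C_{d+1}\log^dM=C_{d+1}(2c)^dk$. Choose $c$ so that $L\le k/32\le m/16$. Then choose $k_0$ so that $M\ge\max\{2S+1,m^2\}$ for $k\ge k_0$.

By orthogonality of characters,
\[
\Pr[g=\sigma]=2^{-m}\sum_{J\in\mathbb F_2^m}\E\bigl[(-1)^{\langle J,g\rangle}(-1)^{\langle J,\sigma\rangle}\bigr].
\]
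The binary entropy of $1/4$ is below $5/6$, so at most $2^{5m/6}$ vectors $J$ have weight below $m/4$. Together they contribute at most $2^{-m/6}$.

For any other $J$, the function $(-1)^{\langle J,\sigma\rangle}$ is the character of a set $T_J$ of at least $m^2/4$ input bits. By (F3),
\[
|\hat f_a(T_J)|\le\sqrt2\cdot2^{-m^2/(8L)}\le\sqrt2\cdot2^{-2m}.
\]
Since $(-1)^{\langle J,g\rangle}=\sum_a(-1)^{\langle J,a\rangle}f_a$, the expectation indexed by $J$ is at most $\sqrt2\cdot2^{-m}$ in absolute value. Therefore
\[
\Pr[g=\sigma]\le2^{-m/6}+\sqrt2\cdot2^{-m}\le3\cdot2^{-k/6}.
\]
Averaging over the agent's random bits completes the proof. \qed

\section{Proof of Theorem~\ref{thm:memory}(i)}
\label{app:memory}

\begin{lemma}[Isolated inputs]
\label{lem:isolated}
Suppose that $G:\bits^m\to\bits$ accepts no two inputs at Hamming distance one. Then $\E G\le4\sum_{|T|\ge m/4}\hat G(T)^2$.
\end{lemma}

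\begin{proof}
Put $\alpha=\E G=\sum_T\hat G(T)^2$. For each coordinate $i$,
\[
0=\E_x[G(x)G(x\oplus e_i)]=\alpha-2\sum_{T\ni i}\hat G(T)^2.
\]
Summing over $i$ gives
\[
\frac{m\alpha}2=\sum_T|T|\,\hat G(T)^2\le\frac{m\alpha}4+m\sum_{|T|\ge m/4}\hat G(T)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(i)]
Play the strategy of Theorem~\ref{thm:force} against the agent to obtain $H$ and $U$. Identify a $k\times k$ bit matrix $X$, with rows $X_u$ for $u\in U$, with the position that has these heaps and no other nonempty ones.

\textbf{Step 1: many positions share a memory word.}
For $Y\in\mathcal Z(U)$, let $w(Y)$ be the agent's word after the opponent has written $Y$. There are $2^{k^2-k}$ such positions. Each row of a uniform $Y\in\mathcal Z(U)$ is uniform, so the fraction having a zero row is at most $k2^{-k}\le1/2$. Hence there are a word $w$ and a set $A\subseteq\mathcal Z(U)$ with
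\[
|A|\ge2^{k^2-k-1-s},
\]
such that each $Y\in A$ has no zero row and satisfies $w(Y)=w$.

\textbf{Step 2: the agent reconstructs each row.}
For any matrix $X$ and $u\in U$, run the agent's circuit on $w$ and on $X$ with row $u$ set to zero. Let $v_u(X)$ be the index that it outputs, and let $y_u(X)$ be the $k$ lowest bits of the value. Define $G(X)=1$ if and only if, for every $u\in U$,
\[
v_u(X)\in U\setminus\{u\}
\qquad\text{and}\qquad
X_u=X_{v_u(X)}\oplus y_u(X).
\]
At any $Y\in A$, the opponent may legally empty heap $u$. By Lemma~\ref{lem:round}, the agent must reply by XORing $Y_u$ into another heap of $U$. Thus $G$ accepts every member of $A$.

If two matrices differ only in row $u$, they have the same $v_u$ and $y_u$, and the conditions for $u$ allow at most one value of that row. So $G$ accepts no two inputs at Hamming distance one.

\textbf{Step 3: $G$ has a small circuit.}
Take $k$ restricted copies of the agent's circuit, together with their negations. Then $G$ is a CNF in their outputs and the bits of $X$, with the following clauses. For each $u$, at most $2N$ clauses exclude the index words outside $U\setminus\{u\}$. For each pair $u\ne v$ in $U$ and each bit $j<k$, four clauses express that $v_u\ne v$ or $X_{u,j}=X_{v,j}\oplus y_{u,j}$. Hence $G$ has depth $d+2$ and size at most
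\[
M=2kS+2kN+4k^3+1\le(S+n)^{O(1)}.
\]

\textbf{Step 4: counting.}
Put $L=C_{d+2}\log^{d+1}M$. Lemma~\ref{lem:isolated} and (F3), with $m=k^2\le M$, give
\[
2^{-k-1-s}\le\E G\le8\cdot2^{-k^2/(4L)}.
\]
Thus $s\ge k^2/(4L)-k-4$, as required.
\end{proof}

\end{document}
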